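# The Exact Price of Predictive Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive parity asks that a positive prediction be equally reliable in every protected group. Zeng, Dobriban and Cheng gave a condition under which the optimal fair classifiers are group-wise thresholding rules, and their simulations suggested that fairness is then nearly free. We determine exactly how much it can cost. For every number of groups, cost parameter and prevalence, we characterize all pairs of Bayes risk and fair Bayes risk that occur under their condition. The largest loss of accuracy is $3-2\sqrt2\approx0.172$ for two groups, and it increases to about $0.232$ with the number of groups. The fair Bayes risk can be of the order of the square root of the Bayes risk, and no larger. The worst cases have equal base rates. For approximate parity, we find the sharp trade-off for two groups and for an unrestricted number of groups, when the prevalence is at most the cost parameter. The latter trade-off is given by a delay differential equation. The proofs rest on a correspondence between predictive parity and monopoly pricing.

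## 1 Introduction

Classifiers help decide who receives a loan, a job interview or a medical referral. Their users often want a positive prediction to mean the same thing in every protected group. Predictive parity [6] formalizes this by requiring equal positive predictive values (PPVs). Before adopting the requirement, one would like to know how much accuracy it can cost.

The natural benchmark is the fair Bayes-optimal classifier, which has the smallest risk subject to the constraint. Zeng, Dobriban and Cheng [15] studied it under the condition that the unconstrained Bayes classifier has, in each group, a PPV at least as large as every base rate. They showed that all fair Bayes-optimal classifiers are then group-wise thresholding rules (GWTRs). In their Gaussian simulations the constraint costs at most $0.003$ in accuracy. They read this as evidence that the cost is very small under their condition [15, Section 6.1].

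A simple example shows that the cost can be large. Take two groups of equal size, both with base rate $2/3$. The features are useless in the first group and determine the label in the second. The condition of [15] holds, and the Bayes error is $1/6$. Any selection from the first group has PPV $2/3$. A fair classifier must therefore give up that group, or dilute its selection in the second group to PPV $2/3$. Either way its error is at least $1/3$, which is the error of accepting everyone.

In this paper, we find the strongest guarantee that the condition does provide. Our contributions are the following.

- We characterize all attainable pairs of Bayes risk and fair Bayes risk (Theorem 4.1). For two groups, the fair Bayes risk is at most the geometric mean of the Bayes risk and the risk of rejecting everyone.
- We compute the worst-case price for every number $k$ of groups (Corollary 4.2). It is a fraction $(1-1/k)^k$ of the risk of rejecting everyone.
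- We extend the bounds to classifiers whose PPVs may differ by $\delta$ (Theorem 4.3). The condition of [15] may then be relaxed by $\delta$, but in general by no more (Theorem 4.5).
- We show that the constants remain sharp in smooth models. The loss $3-2\sqrt2$ is approached in the Gaussian model of [15] once the two groups may have different noise levels (Section 5).

## 2 Related Literature

### 2.1 Optimal Classifiers under Fairness Constraints

For demographic parity and equality of opportunity, optimal classifiers threshold the conditional probability of the label in each group [9, 11, 13]. For predictive parity, Canetti et al. [5] studied when thresholds can equalize PPVs. The optimal rules were described in [15] and by Baumann, Hannák and Heitz [1]. The latter paper also treats sufficiency, which equalizes both predictive values. Benger and Ligett [2] solve the sufficiency problem for finite-valued scores.

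These works compute the optimum for a given distribution. We bound its risk over all distributions, and we know of no earlier sharp bound of this kind for predictive parity.

### 2.2 Worst-Case Bounds

Familiar trade-offs in fair classification are driven by unequal base rates [6, 16], whereas our extremal examples have equal base rates. Liu, Simchowitz and Hardt [12] show that nearly optimal real-valued scores are nearly calibrated within groups. Our results show that binary decisions behave differently.

The closest earlier bounds are due to Blum et al. [3], who study maliciously corrupted data. For equality of opportunity, they obtain a square-root loss from the choice between sacrificing a small group and degrading a large one. The same choice drives our square-root law, although our data are not corrupted. They also observe that a small group can force a constant loss under predictive parity if every group must receive positive predictions. Proposition 4.6 is a version of that observation.

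We borrow the *equal-revenue distribution* from the theory of pricing, where it is the known extremal case for the gap between a single price and personalized prices [8, 10, 14]. The constant $1/e$ appears there too. Inequality (6) below is a finite-support form of this classical fact, and we claim no novelty for it. Pricing with bounded price differences is studied in [7]. Our contributions are the correspondence with predictive parity, the resulting characterization, and the extremal analysis for $\delta>0$.

## 3 Problem Formulation and Notations

Let $X$ be a feature, $A\in\{1,\dots,k\}$ a protected attribute with $k\ge2$, and $Y\in\{0,1\}$ a label. Every group has positive probability. Write
$$\eta_a(x)=P(Y=1\mid X=x,A=a),\qquad \pi_a=P(Y=1\mid A=a),\qquad \pi=P(Y=1)\in(0,1).$$
We call $\pi_a$ the base rate of group $a$, and $\pi$ the prevalence.

A randomized classifier $f$ predicts $\hat Y=1$ with probability $f(x,a)$. For a cost parameter $c\in(0,1)$, its risk is
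$$R(f)=c\,P(\hat Y=1,Y=0)+(1-c)\,P(\hat Y=0,Y=1).$$
When $c=1/2$, the misclassification error is $2R(f)$. Rejecting everyone has risk $R_{\rm rej}=(1-c)\pi$, and accepting everyone has risk $R_{\rm acc}=c(1-\pi)$.

Let $M_a(f)=P(\hat Y=1,A=a)$ and $T_a(f)=P(\hat Y=1,Y=1,A=a)$. We say that $f$ is *active* in group $a$ if $M_a(f)>0$. Its PPV there is $T_a(f)/M_a(f)$.

**Definition 3.1 ($\delta$-fairness).** A classifier is $\delta$-fair if its PPVs in any two groups where it is active differ by at most $\delta$. We write $R^\star_\delta$ for the infimum of the risk over $\delta$-fair classifiers.

The case $\delta=0$ is predictive parity: $Y$ and $A$ are independent given $\hat Y=1$. For two active groups, the difference of PPVs is the disparity measure DPP of [15]. One could also require $f$ to be active in every group. This only strengthens our lower bounds on the risk, and it makes no difference when the scores $\eta_a(X)$ have positive densities (Proposition 5.1).

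The Bayes classifier is $f^\star(x,a)=I(\eta_a(x)\ge c)$. We denote its risk by $R^\star$ and its PPV in group $a$ by $s_a$. The *price* of the constraint is $R_\delta^\star-R^\star$.

**Condition 3.2 ($\mathrm C_\delta$).** In every group $a$ where $f^\star$ is active, $s_a\ge\max_{a'}\pi_{a'}-\delta$.

Condition $\mathrm C_0$ is Condition 4.1 of [15]. It holds if all base rates are equal, and also if all base rates are at most $c$.

It is convenient to normalize risks. We define the *gains*
$$G(f)=1-\frac{R(f)}{R_{\rm rej}},\qquad G^\star=1-\frac{R^\star}{R_{\rm rej}},\qquad G_\delta=1-\frac{R^\star_\delta}{R_{\rm rej}},$$
so that $0\le G_\delta\le G^\star\le1$. Finally, let
$$v(s)=\frac{s-c}{(1-c)s},\qquad s\in(0,1].$$
This function is increasing and maps $[c,1]$ onto $[0,1]$. Accepting everyone has gain $v(\pi)$.

## 4 The Price of Predictive Parity

### 4.1 Exact Predictive Parity

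For $g\in[0,1]$, define
$$\Psi_k(g)=kg-(k-1)g^{k/(k-1)}.$$

**Theorem 4.1 (Main result).** *Fix $k\ge2$ and $c,\pi\in(0,1)$. A pair $(g,g^\star)\in[0,1]^2$ equals $(G_0,G^\star)$ for some distribution with $k$ groups and prevalence $\pi$ that satisfies $\mathrm C_0$ if and only if*
$$v(\pi)\le g\le g^\star\le\Psi_k(g).$$
*Every such pair is attained with equal base rates and a binary feature.*

For two groups, $1-\Psi_2(g)=(1-g)^2$. The theorem then says that
$$R^\star\le R_0^\star\le\min\Big\{\sqrt{R^\star R_{\rm rej}},\ R_{\rm acc}\Big\},\tag{1}$$
and that no stronger relation between these quantities is valid.

The proof treats each group as a buyer. At PPV $s$, each true positive contributes an amount proportional to $v(s)$ to the gain. Choosing a common PPV is therefore like posting the price $v(s)$. A group with $s_a\ge s$ can lower its threshold, keep all its true positives, and pay that price. A group with $s_a<s$ may contribute nothing. The unconstrained classifier charges every group its own value $v(s_a)$. Lemma A.1 shows that this description is exact in the worst case.

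**Corollary 4.2 (Sharp constants).** *Suppose that $\mathrm C_0$ holds.*

1. *$R_0^\star\le\sqrt{2(1-1/k)\,R^\star R_{\rm rej}}$. For all $k,c,\pi$, the constant is sharp as $R^\star\to0$.*
2. *$R_0^\star-R^\star\le(1-1/k)^kR_{\rm rej}$. Equality is attained for every $\pi\le c$.*
3. *The largest price over all prevalences is*
$$\Gamma_k(c)=\max_{0\le g\le1}\frac{c(1-c)\,(\Psi_k(g)-g)}{1-(1-c)g}.$$
*In particular, $\Gamma_2(c)=c\,\frac{1-\sqrt c}{1+\sqrt c}$. As $k\to\infty$, $\Gamma_k(c)$ increases to $cr$, where $r\in(0,1)$ solves $re^{1-r}=1-c$.*

**Table 1.** Worst-case price under the condition of [15].

| Number of groups | 2 | 3 | 5 | 10 | $\infty$ |
|---|---|---|---|---|---|
| Price as a fraction of $R_{\rm rej}$ | 0.250 | 0.296 | 0.328 | 0.349 | 0.368 |
| Loss of accuracy, $2\Gamma_k(1/2)$ | 0.172 | 0.196 | 0.212 | 0.223 | 0.232 |

A perfect classifier satisfies predictive parity, so one might hope that $R_0^\star=O(R^\star)$. Part 1 rules this out. With two groups whose base rates are both $1/2$, a Bayes error of $0.5\%$ can become a fair Bayes error of $5\%$.

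### 4.2 Approximate Predictive Parity

If $\delta\ge1-c$, the Bayes classifier is already $\delta$-fair. For $0\le\delta<1-c$, define
$$\varphi(u)=v\big(\min\{1,\ v^{-1}(u)+\delta\}\big),\qquad u\in[0,1].$$
In the pricing picture, the seller may now use all prices between $u$ and $\varphi(u)$.

Let $0<\delta<1-c$ and $\bar u=v(1-\delta)$. Let $\Phi$ be the continuous function on $(0,1]$ given by
$$\Phi=1\ \text{ on }[\bar u,1],\qquad u\,\Phi'(u)=-\varphi'(u)\,\Phi(\varphi(u))\ \text{ on }(0,\bar u).\tag{2}$$
It is obtained by finitely many integrations (Appendix B). It takes the place of the equal-revenue curve $1/u$.

For $g\in(0,1)$, let $u(g)$ be the unique root of $(1-g)u+g\varphi(u)=g$, and set
$$\Psi_{2,\delta}(g)=g+(1-g)\,u(g),\qquad \Psi_{\infty,\delta}(g)=\int_0^1\min\{1,g\,\Phi(u)\}\,du.$$

**Theorem 4.3.** *Let $0<\delta<1-c$. Every distribution that satisfies $\mathrm C_\delta$ and has $0<G_\delta<1$ obeys the following bounds.*

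1. *If $k=2$, then $G^\star\le\Psi_{2,\delta}(G_\delta)$.*
2. *For every $k$, $G^\star\le\Psi_{\infty,\delta}(G_\delta)$.*

*Conversely, let $\pi\le c$ and $g\in(0,1)$. Among distributions with all base rates equal to $\pi$ and with $G_\delta=g$, there is one with two groups and $G^\star=\Psi_{2,\delta}(g)$. For every $k$, there is one with $k$ groups and $G^\star\ge\Psi_{\infty,\delta}(g)-1/(k-1)$.*

**Corollary 4.4.** *Let $0<\delta<1-c$, and let $u_\delta$ solve $\int_{u_\delta}^1\Phi=1$. Under $\mathrm C_\delta$,*
$$R_\delta^\star-R^\star\le\min\Big\{u_\delta R_{\rm rej},\ \sqrt{2R^\star R_{\rm rej}},\ \frac{(1-c)R^\star}{c\,\delta}\Big\}.$$
*If $\pi\le c$, the first term is the exact supremum of the price over all $k$ and all such distributions. If also $\delta$ and $R^\star/R_{\rm rej}$ are small, two groups attain the minimum of the other two terms up to a factor depending only on $c$.*

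Thus a tolerance changes the order of the worst-case price only once it exceeds roughly $\sqrt{R^\star/R_{\rm rej}}$.

### 4.3 The Assumptions Cannot Be Weakened

A footnote in [15, Section 5] suggests allowing some slack when checking the condition. Theorem 4.3 shows that a slack equal to the fairness tolerance preserves our guarantees. A larger slack need not.

**Theorem 4.5.** *Let $\delta\ge0$. Every distribution satisfies $G^\star\le kG_\delta$. Suppose that $\max\{c,\pi\}<s_1<\dots<s_k<1$, with consecutive differences larger than $\delta$. Then some distribution with prevalence $\pi$ satisfies $\mathrm C_{s_k-s_1}$ and*
$$G^\star=kG_\delta=\Big(\frac1k\sum_{a=1}^k\frac1{v(s_a)}\Big)^{-1}.$$

Since $\Psi_{2,\delta}(g)<2g$, part 1 of Theorem 4.3 fails under $\mathrm C_{\delta'}$ for every $\delta'>\delta$. For $\delta=0$, let all $s_a$ tend to one. An arbitrarily small violation of $\mathrm C_0$ then raises the supremum of the price from $(1-1/k)^kR_{\rm rej}$ to $(1-1/k)R_{\rm rej}$, while the Bayes risk tends to zero.

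Two stronger fairness requirements admit no comparable guarantee under $\mathrm C_0$ alone.

**Proposition 4.6.** *For every $\pi\in(0,1)$ and $\varepsilon>0$, there is a distribution with two groups, both base rates equal to $\pi$, and $R^\star\le\varepsilon$, on which the following classifiers all have risk at least $\min\{R_{\rm rej},R_{\rm acc}\}$:*

1. *those that are $0$-fair and active in both groups;*
2. *those that satisfy sufficiency, meaning that $Y$ and $A$ are independent given $\hat Y$.*

## 5 Smooth Models

Our extremal examples are discrete, and Definition 3.1 allows a group to receive no positive predictions. The constants depend on neither feature. Call a distribution *regular* if, in each group, $\eta_a(X)$ has a positive density on $(0,1)$. This is the setting of [1], and it includes the Gaussian model of [15].

**Proposition 5.1.** *For a regular distribution, $R_\delta^\star$ is unchanged if classifiers must be active in every group. Moreover, for each example in Theorems 4.1 and 4.3, there are regular distributions $P_n$ with the same group sizes and base rates, and with logistic $\eta_a$, such that*
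$$R^\star(P_n)\to R^\star,\qquad \liminf_n R_\delta^\star(P_n)\ge R_\delta^\star.$$

In the synthetic model of [15], the law of $X$ given $A=a$ and $Y=y$ is $N((\pm1,2y-1)^\top,\sigma^2I_2)$, where the sign is determined by the group. We let the noise level $\sigma_a$ depend on the group.

**Proposition 5.2.** *In this model, let $\pi_1=\pi_2=\sqrt c$ and $P(A=2)=1/(1+\sqrt c)$. Then $\mathrm C_0$ holds, and $R_0^\star-R^\star\to\Gamma_2(c)$ as $\sigma_1\to\infty$ and $\sigma_2\to0$.*

For $c=1/2$, the Bayes accuracy tends to about $0.879$ and the fair Bayes accuracy to about $0.707$. The simulations in [15] vary the base rates at a common noise level. The worst case does the opposite.

## 6 Summary and Discussion

We have determined the exact price of predictive parity under the condition that makes thresholding optimal. The condition has quantitative force: it keeps the price below $R_{\rm rej}/e$ for any number of groups, and it makes the price vanish with the Bayes risk. Still, the price can be large when labels are much easier to predict in some groups than in others. This holds even though, in our extremal examples, the Bayes classifier accepts every individual with $Y=1$ and so satisfies equality of opportunity.

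These are worst-case population results, and they do not conflict with small losses on particular datasets. The characterization is complete for $\delta=0$. For $\delta>0$, we have proved sharpness only when $\pi\le c$. For fixed $k\ge3$, we have located that frontier only to within $1/(k-1)$.

## Appendix A. Proofs of Theorem 4.1 and Corollary 4.2

**Additional notations.** Expanding the risk gives
$$G(f)=\frac1{(1-c)\pi}\sum_a\big(T_a(f)-cM_a(f)\big).\tag{3}$$
If $f$ has PPV $s>0$ in group $a$, the contribution of that group to (3) is $v(s)\,T_a(f)/\pi$. The classifier $f^\star$ maximizes the contribution of each group.

Define the *weight* $w_a=T_a(f^\star)/\pi$ and the *value* $v_a=v(s_a)\in[0,1]$. Set $w_a=v_a=0$ where $f^\star$ is inactive. Let $F(u)=\sum_{a:v_a\ge u}w_a$. Then $F\le1$ and
$$G^\star=\sum_aw_av_a=\int_0^1F(u)\,du.\tag{4}$$
For a function $H$, write
$$\operatorname{Rev}_H(u)=uH(u)+\int_u^{\varphi(u)}H(t)\,dt.$$
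This expression is linear and monotone in $H$, and
$$\operatorname{Rev}_F(u)=\sum_{a:v_a\ge u}w_a\min\{v_a,\varphi(u)\}.\tag{5}$$
When $\delta=0$, it equals $uF(u)$, the revenue from the price $u$.

**Lemma A.1.** *Let $0\le\delta<1-c$.*

1. *Under $\mathrm C_\delta$, for every $u\in[0,1]$, some $\delta$-fair GWTR has gain at least $\operatorname{Rev}_F(u)$.*
2. *Let $w_1,\dots,w_k>0$ sum to one, and let $v_a\in[\max\{0,v(\pi)\},1]$. Some distribution with a binary feature and all base rates equal to $\pi$ has these weights and values, and satisfies $G_\delta=\max_u\operatorname{Rev}_F(u)$.*

*Proof.* (1) If no group of positive weight has $v_a\ge u$, reject everyone. Otherwise, raise $u$ to the smallest such value. By (5), this does not decrease $\operatorname{Rev}_F(u)$. Now $s=v^{-1}(u)$ is one of the $s_a$, so $\mathrm C_\delta$ gives $s+\delta\ge\max_a\pi_a$.

Reject every group where $f^\star$ is inactive or $s_a<s$. Use $f^\star$ in the groups with $s\le s_a\le s+\delta$. Each of these contributes $w_av_a$.

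In a group with $s_a>s+\delta$, start from $f^\star$ and lower the threshold, randomizing on ties so that the accepted mass grows continuously. The PPV moves continuously from $s_a$ to $\pi_a\le s+\delta$, so we can stop when it equals $s+\delta$. Since $T_a$ has not decreased, the group contributes at least $w_av(s+\delta)=w_a\varphi(u)$.

The resulting GWTR has all its PPVs in $[s,s+\delta]$, and its gain is at least (5).

(2) Put $s_a=v^{-1}(v_a)\ge\max\{c,\pi\}$ and define
$$P(A=a)=w_a,\qquad P(X=1\mid A=a)=\pi/s_a,\qquad \eta_a(1)=s_a,\qquad\eta_a(0)=0.$$
All base rates equal $\pi$, so $\mathrm C_0$ holds. The Bayes classifier accepts exactly when $X=1$, and it has the prescribed weights and values. Part 1 gives $G_\delta\ge\max_u\operatorname{Rev}_F(u)$.

For the reverse inequality, let $f$ be $\delta$-fair and active in some group. Let $s$ be the larger of $c$ and the smallest PPV of $f$. In each group where $f$ is active, its PPV is at most $s_a$. Hence $s_a\ge s$ there, and the PPV is at most $r_a=\min\{s_a,s+\delta\}\ge c$. Since $T_a(f)\le\pi w_a$,
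$$T_a(f)-cM_a(f)\le T_a(f)(1-c/r_a)\le\pi w_a(1-c/r_a).$$
Summing over these groups in (3) gives $G(f)\le\operatorname{Rev}_F(v(s))$. ∎

### Proof of Theorem 4.1

*Necessity.* Let $g=G_0$ and $b=\max_a\pi_a$. Clearly $g\le G^\star$.

In each group, $T_a-bM_a$ is nonnegative at $f^\star$ by $\mathrm C_0$, and it is nonpositive at the classifier that accepts everyone. It therefore vanishes at some mixture of the two. These mixtures form a $0$-fair classifier. In each group, the mixture contributes at least as much to (3) as accepting everyone does. Hence $g\ge v(\pi)$.

Order the groups so that $v_1\le\dots\le v_k$, and let $F_j=\sum_{i\ge j}w_i\le1$. Lemma A.1 gives $v_jF_j\le g$. If $g=0$, then $G^\star=0$ by (4). Otherwise, put $u_j=\max\{v_j,g\}$, so that $u_jF_j\le g$ still holds. Summation by parts and the AM–GM inequality give
$$\begin{aligned}G^\star\le\sum_jw_ju_j&=u_1F_1+\sum_{j=2}^k(u_j-u_{j-1})F_j\\&\le g+g\sum_{j=2}^k\Big(1-\frac{u_{j-1}}{u_j}\Big)\\&\le kg-(k-1)g\,(u_1/u_k)^{1/(k-1)}\le\Psi_k(g).\end{aligned}\tag{6}$$
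The last step uses $u_1/u_k\ge g$.

*Sufficiency.* If $g=g^\star$, apply part 2 of Lemma A.1 with all values equal to $g$. Otherwise $0<g<1$. Define
$$q=1-\frac{g^\star-g}{(k-1)g}.$$
The inequalities $g<g^\star\le\Psi_k(g)$ say that $g^{1/(k-1)}\le q<1$. Take
$$v_j=g\,q^{1-j},\qquad w_j=(1-q)q^{j-1}\ \ (j<k),\qquad w_k=q^{k-1}.$$
The weights sum to one, and the values lie in $[g,1]$. Since $F(v_j)=q^{j-1}$, every price $v_j$ has revenue $g$, and no other price does better. Part 2 of Lemma A.1 gives a distribution with $G_0=g$ and
$$G^\star=(k-1)(1-q)g+g=g^\star.\qquad∎$$

### Proof of Corollary 4.2

(1) We have $\Psi_k(1)=1$ and $\Psi_k'(1)=0$. Also $-\Psi_k''\ge k/(k-1)$ on $(0,1]$, with equality at $1$. Hence
$$1-\Psi_k(g)\ge\frac{k}{2(k-1)}(1-g)^2,$$
and the ratio of the two sides tends to one as $g\to1$. Both claims follow from Theorem 4.1, since $v(\pi)<1$.

(2) With $g=q^{k-1}$, we have $\Psi_k(g)-g=(k-1)q^{k-1}(1-q)$. Its maximum is $(1-1/k)^k$, at $q=1-1/k$. If $\pi\le c$, the constraint $v(\pi)\le g$ is vacuous.

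(3) The price equals $(1-c)\pi(G^\star-G_0)$. The constraint $v(\pi)\le g$ is equivalent to $\pi\le c/(1-(1-c)g)$. Theorem 4.1 now gives the formula for $\Gamma_k$. The function being maximized vanishes at both endpoints and is positive between them.

For $k=2$, the stationarity equation is $1-2g+(1-c)g^2=0$. Its root in $(0,1)$ is $g=1/(1+\sqrt c)$. This gives $\pi=\sqrt c$ and the stated value.

As $k\to\infty$, $\Psi_k(g)-g$ increases to $g\log(1/g)$, so the maxima increase to the maximum of the limit. Its stationarity equation is $\log(1/g)=1-(1-c)g$. With $r=(1-c)g$, this reads $re^{1-r}=1-c$, and the maximum equals $cr$. ∎

## Appendix B. Proofs of Theorem 4.3 and Corollary 4.4

Let $\gamma=c\delta/(1-c)\in(0,1)$. On $[c,1]$ we have $v'(s)=c/((1-c)s^2)$. Therefore
$$\min\{1,u+\gamma\}\le\varphi(u)\le u+\frac{\delta}{c(1-c)}.\tag{7}$$
On $[0,\bar u]$, the function $\varphi$ is smooth, with $\varphi(u)\ge u+\gamma$ and $\varphi'\ge c^2$. On $[\bar u,1]$, it equals one.

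For $u<\bar u$, equation (2) is equivalent to
$$\Phi(u)=1+\int_u^{\bar u}\frac{\varphi'(t)\,\Phi(\varphi(t))}{t}\,dt.$$
This determines $\Phi$ from right to left, in steps of length $\gamma$. The solution is continuous and strictly decreasing on $(0,\bar u]$. There it satisfies $\Phi(u)\ge1+c^2\log(\bar u/u)$, so it tends to infinity as $u\to0$.

The function $\operatorname{Rev}_\Phi$ is continuous and equals one on $[\bar u,1]$. By (2), its derivative vanishes on $(0,\bar u)$. Thus
$$\operatorname{Rev}_\Phi(u)=1\quad\text{for all }u\in(0,1].\tag{8}$$

When $\delta=0$, a bound on revenue gives a pointwise bound on $F$ by the equal-revenue curve. For $\delta>0$, we prove a comparison of integrals instead.

**Lemma B.1.** *If $\operatorname{Rev}_F\le g$ on $[0,1]$, then $\int_{u_0}^1F\le g\int_{u_0}^1\Phi$ for every $u_0\in(0,\bar u)$.*

*Proof.* We write $\int_{u_0}^1F$ as a nonnegative combination of revenues. For $t\in[u_0,1]$, let
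$$\chi(t)=\min\{u\in[u_0,1]:\varphi(u)\ge t\}.$$
This function is continuous and nondecreasing. It equals $u_0$ when $t\le\varphi(u_0)$, and it is at most $t-\gamma$ otherwise. Hence the equations
$$\Lambda(u_0)=0,\qquad\Lambda(t)=\frac1t\int_{u_0}^t\big(1+\Lambda(\chi(r))\big)\,dr\tag{9}$$
define a continuously differentiable function on $[u_0,1]$, from left to right in steps of length $\gamma$. Differentiating gives
$$t\Lambda'(t)+\Lambda(t)-\Lambda(\chi(t))=1.\tag{10}$$

We claim that $\Lambda'\ge0$. Suppose that $\Lambda$ is nonnegative and nondecreasing up to the start of a step. Then the integrand in (9) is positive and nondecreasing up to the end of that step. Throughout the step we therefore have $\Lambda(t)\le1+\Lambda(\chi(t))$, and (10) gives $\Lambda'(t)\ge0$. The claim follows by induction.

For $u,t\in[u_0,1]$, the condition $u\le t\le\varphi(u)$ is equivalent to $\chi(t)\le u\le t$. By Fubini's theorem and (10), every bounded measurable $H$ on $[u_0,1]$ satisfies
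$$\int_{u_0}^1\Lambda'(u)\operatorname{Rev}_H(u)\,du=\int_{u_0}^1H(t)\big[t\Lambda'(t)+\Lambda(t)-\Lambda(\chi(t))\big]dt=\int_{u_0}^1H(t)\,dt.$$
Take $H=F-g\Phi$. By (8), $\operatorname{Rev}_H\le0$, which proves the lemma. ∎

### Proof of Theorem 4.3

For the two upper bounds, write $g=G_\delta$. Lemma A.1 gives $\operatorname{Rev}_F\le g$.

*Part 1.* Let $z=G^\star-g$. We may assume that $z>0$ and $v_1\le v_2$. Since $w_2v_2\le\operatorname{Rev}_F(v_2)\le g$, we have $w_1v_1\ge z$. Also, $w_1(1-v_1)\le\sum_aw_a(1-v_a)\le1-G^\star$. Hence
$$v_1=\frac{w_1v_1}{w_1v_1+w_1(1-v_1)}\ge\frac{z}{z+1-G^\star}=\frac z{1-g}=:u'.$$
Using $\min\{v_2,\varphi(v_1)\}\ge v_2\varphi(v_1)$ in (5), we get
$$g\ge\operatorname{Rev}_F(v_1)\ge G^\star-w_2v_2\big(1-\varphi(v_1)\big)\ge G^\star-g\big(1-\varphi(u')\big).$$
The right side equals $(1-g)u'+g\varphi(u')$, which is strictly increasing in $u'$. Thus $u'\le u(g)$, that is, $G^\star\le\Psi_{2,\delta}(g)$.

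*Part 2.* By (4), the bound $F\le1$ and Lemma B.1,
$$G^\star\le u_0+g\int_{u_0}^1\Phi\qquad\text{for all }u_0\in(0,\bar u).\tag{11}$$
Choose $u_0$ with $g\Phi(u_0)=1$. The right side is then $\Psi_{\infty,\delta}(g)$.

*Sharpness.* Since $\pi\le c$, part 2 of Lemma A.1 allows all values in $[0,1]$.

For two groups, take weights $(1-g,g)$ and values $(u(g),1)$. The maximum of (5) occurs at one of the two values, and it equals $g$ at both. Thus $G_\delta=g$ and $G^\star=\Psi_{2,\delta}(g)$.

For $k$ groups, let $V\in[0,1]$ be a random variable with $P(V\ge u)=\min\{1,g\Phi(u)\}$ for $u\in(0,1]$. Then $EV=\Psi_{\infty,\delta}(g)$ and $P(V=1)=g$. Round $V$ down to a multiple of $1/(k-1)$, and use the resulting atoms and their probabilities as values and weights. If there are fewer than $k$ atoms, split a group into identical copies.

The tail function satisfies $F\le g\Phi$ and $F(1)=g$. By (8), $\max_u\operatorname{Rev}_F(u)=g$. Hence $G_\delta=g$ and $G^\star\ge EV-1/(k-1)$. ∎

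### Proof of Corollary 4.4

Let $z=G^\star-G_\delta$, so that the price is $zR_{\rm rej}$. Since $\int_{\bar u}^1\Phi<1<\int_0^1\Phi$, the point $u_\delta$ exists, is unique and lies in $(0,\bar u)$. The derivation of (11) is valid for all $G_\delta\in[0,1]$, and the choice $u_0=u_\delta$ gives $z\le u_\delta$. For $g=1/\Phi(u_\delta)$ we have $\Psi_{\infty,\delta}(g)-g=u_\delta$. The examples of Theorem 4.3 therefore approach this bound as $k\to\infty$.

Next, let $S(t)=\sum_{a:v_a<1-t}w_a$. By Lemma A.1, (5) and (7),
$$z\le G^\star-\operatorname{Rev}_F(1-t)\le S(t)+(t-\gamma)_+,\qquad t\in[0,1].$$
Taking $t=1$ shows that $z+\gamma\le1$. Integrating over $[0,z+\gamma]$ gives
$$\gamma z+\frac{z^2}2\le\int_0^1S=\sum_aw_a(1-v_a)\le1-G^\star=\frac{R^\star}{R_{\rm rej}}.\tag{12}$$
This proves the other two bounds.

For their sharpness, take the two-group example with $g\ge4/5$ and $\delta\le c(1-c)/4$. Write $u=u(g)$. Then $z=(1-g)u\le1/5$ and $1-\varphi(u)=z/g$. By (7),
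$$1-u\le\frac zg+\frac\delta{c(1-c)}\le\frac12.$$
It follows that
$$\frac{R^\star}{R_{\rm rej}}=\frac{z(1-u)}u\le3z^2+\frac{2\delta z}{c(1-c)},$$
which reverses (12) up to a factor depending only on $c$. The left side is continuous in $g$ and tends to zero as $g\to1$. At $g=4/5$ we have $z\ge1/10$, so the left side is at least $1/200$ by (12). Thus every value of $R^\star/R_{\rm rej}$ in $(0,1/200]$ occurs. ∎

## Appendix C. Proofs of Theorem 4.5 and Proposition 4.6

### Proof of Theorem 4.5

Use $f^\star$ in the group with the largest $w_av_a$, and reject all other groups. This classifier is $0$-fair, so $G_\delta\ge G^\star/k$.

For the example, let $h$ be the harmonic mean in the statement, and put $w_a=h/(k\,v(s_a))$. These weights sum to one. For each $a$, place joint probability $\pi w_a/s_a$ on a point of group $a$ with $\eta_a=s_a$. These probabilities sum to less than one, because $s_a>\pi$. Place the remaining probability on a point of group 1 with $\eta_1=0$.

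The prevalence is $\pi$, the PPVs of $f^\star$ are the $s_a$, and the largest base rate is $s_k$. Hence $\mathrm C_{s_k-s_1}$ holds. Each group contributes $h/k$ to $G^\star$.

Wherever it is active, a classifier has PPV at most $s_1$ in group 1 and exactly $s_a$ in group $a\ge2$. A $\delta$-fair classifier is therefore active in at most one group. Thus $G_\delta=h/k$. ∎

### Proof of Proposition 4.6

Let group 1 have probability $\min\{\varepsilon,1/2\}$ and $\eta_1\equiv\pi$. In group 2, let $X=Y$ and let the base rate be $\pi$. Then $R^\star\le\varepsilon$.

In group 1, $\hat Y$ is independent of $Y$. Under either requirement, it follows that some prediction $j$ of positive probability satisfies
$$P(Y=1\mid\hat Y=j)=P(Y=1\mid\hat Y=j,A=1)=\pi=P(Y=1).$$
Since both variables are binary, $\hat Y$ and $Y$ are independent. The risk is then a convex combination of $R_{\rm rej}$ and $R_{\rm acc}$. ∎

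## Appendix D. Proofs for Section 5

Let $\nu_a$ be the law of $\eta_a(X)$ given $A=a$.

**Lemma D.1.** *Suppose that $P_n$ and $P$ have the same group sizes, and that $\nu_a^n\to\nu_a$ weakly for every $a$. Then $R^\star(P_n)\to R^\star(P)$ and $\liminf_nR_\delta^\star(P_n)\ge R_\delta^\star(P)$.*

*Proof.* The Bayes risk within group $a$ is the integral of the continuous function $t\mapsto\min\{c(1-t),(1-c)t\}$ against $\nu_a$. This gives the first claim. The prevalences converge for the same reason.

For the second claim, pass to a subsequence attaining the lower limit, and choose $\delta$-fair classifiers $f_n$ within $1/n$ of optimal. There are levels $\ell_n\in[0,1]$ such that, under $P_n$,
$$\ell_nM_a(f_n)\le T_a(f_n)\le(\ell_n+\delta)M_a(f_n)\quad\text{for all }a.\tag{13}$$
Define measures $\mu_a^n\le\nu_a^n$ by $\mu_a^n(B)=P_n(\hat Y=1,\ \eta^n_a(X)\in B\mid A=a)$.

Measures of mass at most one on $[0,1]$ form a weakly sequentially compact set [4, Chapter 8]. Along a further subsequence, $\ell_n$ converges and $\mu_a^n\to\mu_a\le\nu_a$. Put $f(x,a)=\frac{d\mu_a}{d\nu_a}(\eta_a(x))$. Then $M_a(f_n)\to M_a(f)$ and $T_a(f_n)\to T_a(f)$. The inequalities (13) pass to the limit, so $f$ is $\delta$-fair under $P$. Its risk is the limit of the risks of the $f_n$. ∎

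### Proof of Proposition 5.1

Let $f$ be $\delta$-fair under a regular distribution. Let $s\in(0,1)$ be one of its PPVs, or any number in $(0,1)$ if $f$ is nowhere active. In each inactive group, some mixture of $I(\eta_a>s)$ and $I(\eta_a<s)$ is active and has PPV $s$. Multiplying this rule by $\varepsilon\in(0,1)$ leaves its PPV unchanged. Adding these rules to $f$ makes it active everywhere, keeps it $\delta$-fair, and changes its risk by at most $\varepsilon$. This proves the first claim.

For the second, replace each atom $t$ of $\nu_a$ by the $\mathrm{Beta}(nt_n,n(1-t_n))$ law, where $t_n=(1-1/n)t+\pi/n\in(0,1)$. The new score law has mean $\pi$ and a positive density, and it converges weakly to $\nu_a$. Taking $X$ to be the logit of the score makes $\eta_a$ logistic. Now apply Lemma D.1. ∎

### Proof of Proposition 5.2

The base rates are equal, so $\mathrm C_0$ holds, and Corollary 4.2 bounds the price by $\Gamma_2(c)$. In this model,
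$$\operatorname{logit}\eta_a(x)=\operatorname{logit}\pi+2x_2/\sigma_a^2.$$
Hence $\nu_1$ tends to the point mass at $\pi=\sqrt c$, and $\nu_2$ tends to the Bernoulli law with mean $\pi$.

Let $g=v(\sqrt c)=1/(1+\sqrt c)$. The limiting score laws and group sizes are those of the distribution in part 2 of Lemma A.1 with weights $(1-g,g)$ and values $(g,1)$. That distribution has $G_0=g$ and $G^\star=2g-g^2$. Its price is
$$(1-c)\sqrt c\;g(1-g)=\Gamma_2(c).$$
Lemma D.1 gives the matching lower limit. ∎
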